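# An Eckart–Young theorem for Kronecker updates of Stein-based 4D-Var preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein-based preconditioners for weak-constraint 4D-Var account for the observations through an update that repeats the same $r$ spatial vectors at every time. We determine how good such an update can be. We assume that the model, the observation operator and the model and observation error covariances do not depend on time, that no neutral mode of the model is unobserved, and that inner systems are solved exactly. Let $\tau_r$ be the maximum over frequency of the squared $(r+1)$-st singular value of the transfer function from normalized model error to normalized observations. For every $\tau>\tau_r$ we construct a factor with two Kronecker terms of width $r$, bordered by the first and last state, whose limited memory preconditioner places all eigenvalues in $[1,1+\tau]$ for every window length. On long windows, no factor of width $r$ with a fixed number of Kronecker terms and bordering columns improves on $1+\tau_r$. A single Kronecker term suffices if the width is doubled, and the doubling can be necessary. The proof rests on a version of the Kalman–Yakubovich–Popov lemma that counts nonpositive eigenvalues.

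**Keywords:** 4D-Var, preconditioning, Stein equations, low-rank updates, Kalman–Yakubovich–Popov lemma

## 1. Introduction

Weak-constraint four-dimensional variational data assimilation (4D-Var) estimates the states $x_0,\dots,x_N\in\mathbb R^s$ of a dynamical system from an imperfect model and from $p$ observations at each time. Every Gauss–Newton step requires the solution of a linear system with a symmetric positive definite (SPD) Hessian, which is the sum of a model term and an observation term. Most preconditioners start from the model term; see [2] for a recent account.

Palitta and Tabeart [1] freeze the linearized model, so that the model term can be inverted by solving Stein equations. They then restore part of the observation term by an update $I_{N+1}\otimes K_0K_0^T$, where $K_0\in\mathbb R^{s\times r}$ contains scaled leading eigenvectors of the observation term at a single time. This update has rank $r(N+1)$, yet it is described by $r$ vectors of length $s$ that do not depend on $N$.

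The best update is known when no structure is imposed. It is built from the leading generalized eigenvectors of the observation term relative to the model term; see Spantini et al. [3] and Bock and Andersen [4]. Daužickaitė et al. [5] approximate these space-time vectors by randomized methods and use them in a limited memory preconditioner (LMP). The two approaches can perform very differently. In a Lorenz 96 experiment in [1], the Kronecker update with $r=10$ takes about 126 iterations, while an unstructured LMP of the same total rank takes 28.

This raises a question that the results of [3, 4, 5] do not address. *What is the best that a Kronecker factor of width $r$ can achieve, and how should it be chosen?* There is a natural obstruction. At each temporal frequency the factor controls only $r$ directions, so the $(r+1)$-st generalized eigenvalue at that frequency survives. One would expect a further loss, since the dominant directions change with the frequency and may sweep through the whole state space.

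We show that there is no further loss. For time-independent coefficients with no unobserved neutral mode, two fixed $s\times r$ matrices, together with the first and last state, give an LMP whose condition number is arbitrarily close to this frequency-wise limit, for all $N$ simultaneously. In the same setting, one Kronecker term is enough if the observations are weak at frequency $0$ or $\pi$, and it is always enough at width $2r$. In contrast, the eigenvector rule of [1] can leave an eigenvalue of order $N^2$ even when $r=p-2$. These are spectral results for exact inner solves, and we make no claims about running times.

Our main tool is Theorem 3, whose case $r=0$ is a strict form of the Kalman–Yakubovich–Popov (KYP) lemma [8]. Its proof uses the classical normal form of a quadratic Hamiltonian [9]. The closest results that we know of are those of Ran and Rodman [10], on indefinite factorizations of matrix polynomials with a middle factor of least size, and of Li and Sze [11], on common isotropic subspaces of two Hermitian forms. We need a real factor of degree one with the least number of negative squares, and we are not aware of an earlier statement of that result.

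Section 2 introduces the linear system and the preconditioners. Section 3 contains the main theorem and the construction, and section 4 treats factors with one Kronecker term. Examples follow in section 5 and conclusions in section 6. The longer proofs are collected in Appendix A.

Bold capitals denote matrices acting on whole trajectories, and $e_i$ is the $i$-th canonical vector. The matrix $\Sigma\in\mathbb R^{(N+1)\times(N+1)}$ has ones on the first subdiagonal and zeros elsewhere. We write $\lambda(\cdot)$ for the spectrum. The numbers of positive and of nonpositive eigenvalues of a Hermitian matrix or form are $n_+$ and $n_\le$. Real quadratic forms are extended to complex vectors as Hermitian forms.

## 2. Linear system formulation

Let $M\in\mathbb R^{s\times s}$ be the model, $H\in\mathbb R^{p\times s}$ the observation operator, and $B,Q,R$ the SPD covariances of the background, model and observation errors. Put $G=H^TR^{-1}H$ and $\|v\|_Q^2=v^*Q^{-1}v$. The Hessian is
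$$\mathbf S=\mathbf S_0+\mathbf G,\qquad \mathbf S_0=\mathbf L^T\mathbf D^{-1}\mathbf L,\qquad \mathbf G=I_{N+1}\otimes G,$$
where $\mathbf L=I-\Sigma\otimes M$ is the Stein operator and $\mathbf D=\operatorname{diag}(B,Q,\dots,Q)$. Thus
$$x^*\mathbf S_0x=x_0^*B^{-1}x_0+\sum_{t=1}^N\|x_t-Mx_{t-1}\|_Q^2 .$$

The symbol of the model term is
$$A(z)=(I-z^{-1}M^T)\,Q^{-1}(I-zM),\qquad z=e^{i\theta}.$$
We identify a trajectory $x$ with the polynomial $x(z)=\sum_t x_tz^t$. If $x_0=x_N=0$, then
$$(\mathbf S_0x)(z)=A(z)x(z),\qquad x^*(\tau\mathbf S_0-\mathbf G)x=\frac1{2\pi}\int_{-\pi}^{\pi}x(z)^*\big(\tau A(z)-G\big)x(z)\,d\theta. \tag{1}$$

The model need not be stable, normal or diagonalizable. Throughout the paper we assume only the following.

**Assumption (A).** No eigenvector of $M$ with an eigenvalue of modulus one lies in $\ker H$. Equivalently, $A(z)+G$ is positive definite for $|z|=1$.

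Let $\infty\ge\mu_1(z)\ge\dots\ge\mu_s(z)\ge0$ be the eigenvalues of the pencil $Gv=\mu A(z)v$. Precisely, the numbers $\mu_j/(1+\mu_j)\in[0,1]$ are the eigenvalues of $(A(z)+G)^{-1}G$, and they depend continuously on $z$. When $I-zM$ is nonsingular, the nonzero $\mu_j(z)$ are the squared nonzero singular values of
$$R^{-1/2}H(I-zM)^{-1}Q^{1/2}.$$
For $0\le r<s$ and $\tau>0$ we define
$$\tau_r=\max_{|z|=1}\mu_{r+1}(z),\qquad \nu_\tau(z)=\#\{j:\mu_j(z)\ge\tau\}=n_\le\big(\tau A(z)-G\big). \tag{2}$$
Then $\tau>\tau_r$ if and only if $\nu_\tau(z)\le r$ on the whole unit circle.

### 2.1. Preconditioning operators

A *Kronecker factor* of width $r$, with $q+1$ terms and $m$ bordering columns, is a real matrix
$$\mathbf K=\Big[\ \sum_{j=0}^q(\Sigma^T)^j\otimes K_j,\ \ E\ \Big],\qquad K_j\in\mathbb R^{s\times r},\quad E\in\mathbb R^{s(N+1)\times m}. \tag{3}$$
The condition $\mathbf K^Tx=0$ says that $E^Tx=0$ and $\sum_jK_j^Tx_{t-j}=0$ for $0\le t\le N$, where states with negative index are zero.

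A factor can be used in two ways. The first is an *additive update*
$$\widehat{\mathbf S}=\mathbf S_0+\mathbf KW\mathbf K^T,\qquad W\succeq0. \tag{4}$$
The preconditioner of [1] has this form with $q=m=0$ and $W=I$. The second is the LMP [6], also known as the balancing preconditioner [7]. If the columns of $\mathbf Z$ form a basis of the range of $\mathbf S_0^{-1}\mathbf K$, it is defined by
$$\mathbf P^{-1}=(I-\boldsymbol\Pi\mathbf S)\,\mathbf S_0^{-1}(I-\mathbf S\boldsymbol\Pi)+\boldsymbol\Pi,\qquad \boldsymbol\Pi=\mathbf Z(\mathbf Z^T\mathbf S\mathbf Z)^{-1}\mathbf Z^T. \tag{5}$$
Both can be applied through Stein solves and inner systems of order at most $r(N+1)+m$.

The next proposition is a standard kind of two-level estimate. It reduces our problem to an inequality on $\ker\mathbf K^T$.

**Proposition 1.** *Suppose that*
$$x^T\mathbf Gx\le\tau\,x^T\mathbf S_0x\qquad\text{whenever }\mathbf K^Tx=0. \tag{6}$$
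*Then $\lambda(\mathbf P^{-1}\mathbf S)\subset[1,1+\tau]$. Moreover, there is a $W\succeq 0$ such that $\lambda(\widehat{\mathbf S}^{-1}\mathbf S)\subset[\tfrac12,2(1+\tau)]$.*

*Proof.* The matrix $\mathbf P^{-1}\mathbf S$ is self-adjoint in the $\mathbf S$-inner product and is the identity on the range of $\mathbf Z$. The $\mathbf S$-orthogonal complement of this range consists of the vectors $x$ with
$$\mathbf Sx=\mathbf S_0y,\qquad \mathbf K^Ty=0. \tag{7}$$
For such $x\neq0$ the Rayleigh quotient is
$$\rho(x)=\frac{y^*\mathbf S_0y}{x^*\mathbf Sx}.$$
We apply the Cauchy–Schwarz inequality to the right-hand sides of $x^*\mathbf Sx=x^*\mathbf S_0y$ and $y^*\mathbf S_0y=y^*\mathbf Sx$. This gives, for every $\mathbf K$,
$$\frac{x^*\mathbf Sx}{x^*\mathbf S_0x}\le\rho(x)\le\frac{y^*\mathbf Sy}{y^*\mathbf S_0y}. \tag{8}$$
The left side is at least $1$, and under (6) the right side is at most $1+\tau$.

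For the second claim, let $\boldsymbol\Pi_0=\mathbf S_0^{-1}\mathbf K(\mathbf K^T\mathbf S_0^{-1}\mathbf K)^\dagger\mathbf K^T$, the $\mathbf S_0$-orthogonal projector with kernel $\ker\mathbf K^T$. The matrix
$$\widehat{\mathbf S}=\mathbf S_0+(1+\tau)^{-1}\boldsymbol\Pi_0^T\mathbf G\boldsymbol\Pi_0$$
has the form (4). Given $x$, put
$$a^2=x^T\mathbf S_0x,\qquad g^2=x^T\mathbf Gx,\qquad (1+\tau)b^2=x^T\boldsymbol\Pi_0^T\mathbf G\boldsymbol\Pi_0x,$$
with $a,b,g\ge0$. Then $x^T\mathbf Sx=a^2+g^2$ and $x^T\widehat{\mathbf S}x=a^2+b^2$. Applying (6) to $x-\boldsymbol\Pi_0x$ gives $|g-\sqrt{1+\tau}\,b|\le\sqrt\tau\,a$. Hence $g^2\le2\tau a^2+2(1+\tau)b^2$ and, by Cauchy–Schwarz, $b^2\le a^2+g^2$. These two inequalities give the stated interval. ∎

## 3. An optimal Kronecker factor

We now state the main result. It uses factors of the form
$$\mathbf K=\big[\,I_{N+1}\otimes K_0+\Sigma^T\otimes K_1,\ \ [e_1,e_{N+1}]\otimes I_s\,\big]. \tag{9}$$

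**Theorem 2.** *Let (A) hold and let $0\le r<s$.*

*(a) For every $\tau>\tau_r$ there are $K_0,K_1\in\mathbb R^{s\times r}$, independent of $N$ and $B$, such that the factor (9) satisfies (6) for every $N\ge1$. In particular,*
$$\lambda(\mathbf P^{-1}\mathbf S)\subset[1,1+\tau],$$
*and a suitable additive update gives condition number at most $4(1+\tau)$.*

*(b) Let $0<\tau<\tau_r$ and fix $q$ and $m$. There is an $N_0$ such that, for all $N\ge N_0$, all factors (3) of width $r$ and all $W\succeq0$,*
$$\lambda_{\max}(\mathbf P^{-1}\mathbf S)>1+\tau\qquad\text{and}\qquad\lambda_{\max}(\widehat{\mathbf S}^{-1}\mathbf S)>1+\tau .$$
*The matrices $K_j$, $E$ and $W$ may depend on $N$.*

The matrix $\mathbf P^{-1}\mathbf S$ has the eigenvalue $1$ whenever $\mathbf K\ne0$. For the factors (9) we therefore obtain
$$\inf_{K_0,K_1\in\mathbb R^{s\times r}}\ \sup_{N\ge1}\ \frac{\lambda_{\max}(\mathbf P^{-1}\mathbf S)}{\lambda_{\min}(\mathbf P^{-1}\mathbf S)}\;=\;1+\max_{|z|=1}\mu_{r+1}(z), \tag{10}$$
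and no fixed number of further Kronecker terms lowers this value. If $p<s$, testing on $\ker\mathbf G$ shows that $\lambda_{\min}(\widehat{\mathbf S}^{-1}\mathbf S)\le1$. In that case the best uniform condition number of an additive update with a factor (9) lies between $1+\tau_r$ and $4(1+\tau_r)$.

Part (b) is proved in Appendix A. We turn to part (a).

### 3.1. A KYP lemma with inertia

Let $f(a,b)$ be a real quadratic form on $\mathbb R^s\times\mathbb R^s$, whose arguments stand for two consecutive states. For $|z|=1$, define the Hermitian matrix $\Phi(z)$ by $v^*\Phi(z)v=f(zv,v)$. For a real symmetric matrix $X$, put
$$f_X(a,b)=f(a,b)+b^TXb-a^TXa .$$
The added terms telescope along a trajectory, and they do not change $\Phi$. The KYP lemma states that $\Phi$ is positive definite on the circle exactly when some $f_X$ is positive definite. The next theorem shows that a single $X$ also captures the number of directions in which positivity fails.

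**Theorem 3.** *Let $r=\max_{|z|=1}n_\le(\Phi(z))$. Then*
$$\min_{X=X^T\in\mathbb R^{s\times s}}n_\le(f_X)=r .$$
*If $\Phi(1)$ or $\Phi(-1)$ is positive definite, there are also a symmetric $X$ and a subspace $V\subset\mathbb R^s$ of codimension at most $r$ such that $f_X$ is positive definite on $V\times V$.*

The proof is in Appendix A. Its idea is to follow the eigenvalues of $\Phi(z)$ as $z$ moves from $-1$ to $1$, and to pair each downward crossing of zero with an earlier upward crossing whenever one is available. Paired crossings cost no negative squares. In this way one column of the factor can serve many disjoint frequency bands.

*Proof of Theorem 2(a).* Take
$$f(a,b)=\tau\|b-Ma\|_Q^2-b^TGb, \tag{11}$$
so that $\Phi(z)=\tau A(z)-G$. By (2) and Theorem 3, there is an $X$ with $n_\le(f_X)\le r$. Let the columns of $[K_1^T,K_0^T]^T\in\mathbb R^{2s\times r}$ be orthonormal eigenvectors of the matrix of $f_X$ for its $r$ smallest eigenvalues. Then $f_X(a,b)\ge0$ whenever $K_1^Ta+K_0^Tb=0$.

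If $\mathbf K^Tx=0$, this applies to every pair $(x_{t-1},x_t)$. Moreover $x_0=x_N=0$, so the terms containing $X$ cancel and
$$x^T(\tau\mathbf S_0-\mathbf G)x=\sum_{t=1}^Nf_X(x_{t-1},x_t)\ge0 .$$
This is (6), and Proposition 1 gives the remaining claims. ∎

### 3.2. Algorithmic considerations

The proof is constructive. After a small perturbation to the generic case described in Appendix A, the matrices $K_0$ and $K_1$ are found as follows.

1. Form the Hamiltonian matrix of order $2s$ associated with (11) and compute its eigendecomposition.
2. Pair its imaginary eigenvalues according to their signs, and solve one Lyapunov equation for the remaining part of the spectrum.
3. Assemble $X$ and compute the eigenvectors of $f_X$ for its nonpositive eigenvalues.

These are dense problems of order at most $2s$, and they are solved once for all $N$.

Theorem 2 also identifies what Kronecker structure costs. The number of eigenvalues of $\mathbf S_0^{-1}\mathbf S$ that are at least $1+\tau$ is $n_\le(\tau\mathbf S_0-\mathbf G)$. This matrix differs from a block circulant by the form $\tau(x_0^TB^{-1}x_0-\|x_0-Mx_N\|_Q^2)$, which has at most $s$ eigenvalues of each sign. The number is therefore within $s$ of $\sum_{z^{N+1}=1}\nu_\tau(z)$.

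Thus, per time step, an LMP built from exact space-time eigenvectors needs about the *mean* of $\nu_\tau$ vectors. A Kronecker factor needs the *maximum* of $\nu_\tau$, and it is stored in $2sr$ numbers.

### 3.3. Further spectral results

The upper bound carries over to the other settings of [1]. In the first part below, $M$ plays the role of the frozen model and $\mathbf S$ is the preconditioner of [1] with $r=p$.

**Corollary 4.** *Let $\mathbf P$ be as in Theorem 2(a).*

*(i) Let $\widetilde{\mathbf S}$ be the Hessian of a problem with time-dependent coefficients. If $\lambda(\mathbf S^{-1}\widetilde{\mathbf S})\subset[\alpha,\beta]$ with $\alpha>0$, then $\lambda(\mathbf P^{-1}\widetilde{\mathbf S})\subset[\alpha,(1+\tau)\beta]$.*

*(ii) Let $\mathcal A$ be the saddle point matrix of [1] for the time-independent problem, and let $\mathcal P_{\mathcal D}=\operatorname{diag}(\mathbf D,I\otimes R,\mathbf P)$. Then*
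$$\lambda(\mathcal P_{\mathcal D}^{-1}\mathcal A)\subset\Big[\tfrac{1-\sqrt{5+4\tau}}2,\tfrac{1-\sqrt5}2\Big]\cup\{1\}\cup\Big[\tfrac{1+\sqrt5}2,\tfrac{1+\sqrt{5+4\tau}}2\Big].$$

*Proof.* Part (i) follows from $\mathbf P\preceq\mathbf S\preceq(1+\tau)\mathbf P$. For (ii), recall that $\mathbf S$ is the Schur complement associated with $\mathcal A$. Eliminating the first two blocks from the eigenvalue equation shows that every eigenvalue $\lambda\ne1$ satisfies $\lambda(\lambda-1)\in\lambda(\mathbf P^{-1}\mathbf S)$; compare [1, Section 4.1]. ∎

## 4. Factors with one Kronecker term

The factor in [1] has $K_1=0$. The following result bounds the loss caused by this restriction.

**Proposition 5.** *Let (A) hold, let $\tau>\tau_r$, and consider factors (9) with $K_1=0$.*

*(i) Put $\nu=\min\{\nu_\tau(1),\nu_\tau(-1)\}$. There is a $K_0$ with at most $r+\nu\le2r$ columns such that (6) holds for all $N$. In particular, $r$ columns suffice if $\mu_1(1)<\tau$ or $\mu_1(-1)<\tau$.*

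*(ii) Suppose that $-1\notin\lambda(M)$, and put $c=\|Q^{-1/2}(I-M)(I+M)^{-1}Q^{1/2}\|_2$. There is a $K_0$ with at most $r$ columns such that (6) holds for all $N$ with $(1+4c^2)\tau$ in place of $\tau$.*

*Proof.* (i) Let $f$ be as in (11). There is a real subspace $V_0$ of codimension $\nu$ on which $\Phi(1)$ or $\Phi(-1)$ is positive definite. Restriction to $V_0$ does not increase $n_\le(\Phi(z))$. Theorem 3, applied on $V_0\times V_0$, gives a subspace $V$ of codimension at most $r+\nu$ in $\mathbb R^s$ such that some $f_X$ is nonnegative on $V\times V$. Let the columns of $K_0$ span $V^\perp$ and sum over $t$ as in the proof of Theorem 2(a).

(ii) We have $c>0$, since $M=I$ and (A) would give $\tau_r=\infty$. Take
$$f(a,b)=\tau\|b-Ma\|_Q^2-\tfrac14(a+b)^TG(a+b),\qquad \Phi(e^{i\theta})=\tau A(e^{i\theta})-\cos^2(\theta/2)\,G .$$
Then $n_\le(\Phi(z))\le r$, and $\Phi(-1)$ is positive definite. By Theorem 3 there is a real subspace $V$ of codimension at most $r$ with the following property. If $v$ lies in its complexification and $g=(v^*Gv/\tau)^{1/2}$, then
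$$\|(I-e^{i\theta}M)v\|_Q\ge|\cos(\theta/2)|\,g . \tag{12}$$

Put $\kappa=(1+4c^2)^{-1/2}$. If $|\cos(\theta/2)|\ge\kappa$, the right side of (12) is at least $\kappa g$. Otherwise $|\sin(\theta/2)|>2c\kappa$, and we use
$$e^{-i\theta/2}(I-e^{i\theta}M)=\cos(\theta/2)(I-M)-i\sin(\theta/2)(I+M).$$
Since $\|(I+M)v\|_Q\ge c^{-1}\|(I-M)v\|_Q$, this gives
$$\|(I-e^{i\theta}M)v\|_Q\ge(2\kappa-\kappa)\|(I-M)v\|_Q\ge\kappa g,$$
where the last step is (12) at $\theta=0$. Hence $v^*Gv\le(1+4c^2)\tau\,v^*A(z)v$ for all $|z|=1$. Let $K_0$ span $V^\perp$ and apply (1). ∎

For a model $M=I+O(\Delta t)$ and a fixed $Q$, the factor $1+4c^2$ is $1+O(\Delta t^2)$.

## 5. Examples

### 5.1. Results for linear advection

Let $M$ be the cyclic shift on $s$ grid points and let $Q=H=I$, so that $p=s$. Let $G=R^{-1}$ be circulant, with largest eigenvalue $\gamma$ and with smallest eigenvalue $\gamma_{\min}$ of multiplicity at most two.

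The Fourier basis diagonalizes both $M$ and $G$. For any point of the unit circle, the $(r+1)$-st nearest $s$-th root of unity lies at angular distance at least $\pi r/s$. Hence, for $1\le r<s$,
$$\tau_r\le\frac{\gamma}{4\sin^2(\pi r/2s)}\le\frac{\gamma s^2}{4r^2}.$$
By Theorem 2, any width $r>s\sqrt\gamma/2$ in this range gives condition number at most $2$ for all $N$. The required width is a small fraction of $p$ when the model error per step is small compared with the observation error.

Now let $K_0$ consist of $r\le p-2$ leading eigenvectors of $G$, as in [1]. It is orthogonal to the eigenspace of $\gamma_{\min}$, which is invariant under $M$. For $v\neq0$ in that eigenspace and $N\ge2$, the trajectory $x_t=\sin(\pi t/N)M^tv$ lies in $\ker\mathbf K^T$. For every $W\succeq0$ it gives
$$\lambda_{\max}(\widehat{\mathbf S}^{-1}\mathbf S)\ge1+\frac{\gamma_{\min}}{4\sin^2(\pi/2N)}\ge1+\frac{\gamma_{\min}N^2}{\pi^2}.$$

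### 5.2. Results for uncoupled oscillators

This example shows that a better choice of $K_0$ alone does not rescue the format $\mathbf S_0+I\otimes K_0K_0^T$.

Let $s=2k$ and $Q=H=I$. Let $M$ be the direct sum of rotations by angles $\theta_j\in(0,\pi/2)$ with $d_j:=|1-e^{i\theta_j}|=2^{-j}$, for $j=1,\dots,k$. Let $G$ be the direct sum of the blocks $(d_j^2/9)I_2$. The eigenvalues of the pencil are
$$\frac{d_j^2}{9\,|z-e^{\pm i\theta_j}|^2}.$$
The open discs with centres $e^{\pm i\theta_j}$ and radii $d_j/3$ are disjoint, because $|d_j-d_l|\ge(d_j+d_l)/3$ for $j\ne l$ and $2\sin\theta_j\ge d_j$. Thus $\tau_1\le1$, and also $\mu_1(-1)<1$. By Propositions 1 and 5, for every $\varepsilon>0$ a *single vector* $K_0$ in (9), with $K_1=0$, gives $\lambda(\mathbf P^{-1}\mathbf S)\subset[1,2+\varepsilon]$ for all $N$.

Consider instead $\mathbf S_0+I\otimes K_0K_0^T$ for an arbitrary fixed $K_0\in\mathbb R^{s\times r}$, $r\ge1$. Let $\alpha$ and $\beta$ be the infimum and supremum of
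$$\frac{v^*(A(z)+G)v}{v^*(A(z)+K_0K_0^T)v},\qquad |z|=1,\quad v\ne0 .$$
Testing with $x_t=\bar z^{\,t}v$ shows that the lower limit of the condition number as $N\to\infty$ is at least $\beta/\alpha$. We may assume that $\beta$ is finite.

Each eigenvector $v$ of $M$ is annihilated by some $A(z)$, so $v^*Gv\le\beta\|K_0^Tv\|^2$. These vectors form an orthogonal eigenbasis of $G$. Hence $G^{-1/2}K_0K_0^TG^{-1/2}$ has trace at least $s/\beta$. Its rank is at most $r$, and its norm is at most $10/\alpha$ because $A(1)=9G$. Therefore
$$\frac\beta\alpha\ge\frac{s}{10\,r}.$$
A bounded condition number in this format requires a width proportional to $s$.

### 5.3. Results for a delay model

The width $2r$ in Proposition 5(i) can be necessary. Take $s=2r$ and the direct sum of $r$ copies of
$$M=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad Q=I,\quad G=\begin{pmatrix}2&0\\0&1\end{pmatrix},\quad\text{for which}\quad A(z)=\begin{pmatrix}2&-\bar z\\-z&1\end{pmatrix}.$$
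The pencil has the eigenvalues $2\pm\sqrt2$ at every $z$, so $1+\tau_r=3-\sqrt2<7/4$.

In each copy, $(A+G)^{-1}=\frac17\left(\begin{smallmatrix}2&\bar z\\ z&4\end{smallmatrix}\right)$. Hence $A$ and
$$A(A+G)^{-1}A=A-G+G(A+G)^{-1}G$$
are Laurent polynomials of degree one, with constant terms $G$ and $\frac47G$ respectively.

Consider a factor (3) with $q=0$ and width less than $2r$, and let $N\ge2m+4$. Choose $v\ne0$ with $K_0^Tv=0$. There is a nonzero $y\in\ker\mathbf K^T$ that is a multiple of $v$ at each of the times $2,4,\dots,2m+2$ and vanishes at all other times. By (1), the trajectory $x(z)=(A+G)^{-1}Ay(z)$ satisfies (7).

Since $y$ is supported on even times, only the constant terms contribute to the quadratic forms. Thus $y^T\mathbf S_0y=y^T\mathbf Gy$ and $x^T\mathbf Sx=\frac47y^T\mathbf Gy$. It follows that $\lambda_{\max}(\mathbf P^{-1}\mathbf S)\ge7/4$ and $\lambda_{\max}(\widehat{\mathbf S}^{-1}\mathbf S)\ge2$.

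## 6. Conclusions and outlook

For time-independent problems satisfying (A), formula (10) gives the best condition number, uniformly in the window length, of an LMP built from a Kronecker factor of width $r$. The variation of the dominant directions with frequency costs nothing once two Kronecker terms and the two end states are allowed. The factor is obtained from a Hamiltonian eigenproblem that involves both the model and the observations.

Several questions remain. We do not know whether one Kronecker term of width exactly $r$ always comes within an absolute constant of $1+\tau_r$. For time-dependent coefficients, Corollary 4 gives an upper bound but no optimality statement. Finally, we have not studied the numerical stability of the construction or the effect of inexact inner solves.

## Appendix A

The proof of Theorem 3 uses the following lemma. Let $J=\left(\begin{smallmatrix}0&I_s\\-I_s&0\end{smallmatrix}\right)$ and $\sigma(u,v)=u^TJv$. A subspace is *isotropic* if $\sigma$ vanishes on it.

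**Lemma 6.** *Let $\Omega\in\mathbb R^{2s\times2s}$ be symmetric, let $h(v)=v^T\Omega v$, and let $0\le k\le s$. Suppose that $n_+(\Omega+i\omega J)\ge s-k$ for all $\omega\in\mathbb R$. Then there is a real symmetric $Y$ such that the form $\xi\mapsto h(\xi,Y\xi)$ has at least $s-k$ positive eigenvalues.*

*Proof.* We may assume $k<s$.

*Step 1: reduction to the generic case.* The matrices $(\Omega+i\omega J)/\sqrt{1+\omega^2}$, together with their limits $\pm iJ$, form a compact set. Each has at least $s-k$ positive eigenvalues, so the hypothesis persists under small changes of $\Omega$. It suffices to prove the conclusion for some $\Omega'\prec\Omega$ close to $\Omega$, and such matrices form a nonempty open set.

The condition that $\Gamma=J^{-1}\Omega$ have simple nonzero eigenvalues is the nonvanishing of a polynomial in the entries of $\Omega$. This polynomial is nonzero at $\Omega=\operatorname{diag}(1,\dots,s,1,\dots,s)$. We may therefore assume that the condition holds.

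*Step 2: normal form.* We have $u^T\Omega v=\sigma(u,\Gamma v)=-\sigma(\Gamma u,v)$. Hence eigenvectors of $\Gamma$ for $\lambda$ and $\lambda'$ are orthogonal for both bilinear forms unless $\lambda+\lambda'=0$. This gives a decomposition
$$\mathbb R^{2s}=\mathcal Y\oplus\mathcal E_1\oplus\dots\oplus\mathcal E_\ell$$
that is orthogonal for $\sigma$ and for $h$, and $\sigma$ is nondegenerate on each summand. Here $\mathcal E_j$ is the real invariant plane for the eigenvalues $\pm i\alpha_j$, ordered so that $\alpha_1>\dots>\alpha_\ell>0$. The space $\mathcal Y$ is the sum of the stable and unstable subspaces of $\Gamma$, each of which is isotropic of dimension $s-\ell$.

In a symplectic basis of $\mathcal E_j$, the matrix of $h$ has determinant $\alpha_j^2$, so it is definite. After a change of basis with determinant one,
$$h=\epsilon_j\alpha_j(\xi_j^2+\psi_j^2)\quad\text{on }\mathcal E_j,\qquad\epsilon_j=\pm1 .$$

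On $\mathcal Y$, choose coordinates $\xi_0$ on the stable subspace and $\sigma$-dual coordinates $\psi_0$ on the unstable one. Then $h=-2\psi_0^T\Gamma_0\xi_0$, where $\Gamma_0$ is the restriction of $\Gamma$ to the stable subspace. Let $Y_0=Y_0^T$ solve $\Gamma_0^TY_0+Y_0\Gamma_0=-I$. The subspace $\psi_0=Y_0\xi_0$ is isotropic of dimension $s-\ell$, and $h=\|\xi_0\|^2$ on it.

*Step 3: the signs.* The Hermitian form $\Omega+i\omega J=J(\Gamma+i\omega I)$ is nondegenerate on $\mathcal Y$ for all real $\omega$. It therefore has $s-\ell$ positive eigenvalues there, as it does at $\omega=0$. On $\mathcal E_j$ its eigenvalues are $\epsilon_j\alpha_j\pm\omega$.

Put $\alpha_{\ell+1}=0$. For $\alpha_{j+1}<\omega<\alpha_j$ we find $n_+(\Omega+i\omega J)=s+\epsilon_1+\dots+\epsilon_j$. The hypothesis gives
$$\epsilon_1+\dots+\epsilon_j\ge-k,\qquad j=1,\dots,\ell. \tag{13}$$

*Step 4: pairing.* Run through $j=1,\dots,\ell$. Whenever $\epsilon_j=-1$, pair $j$ with an earlier unpaired index of positive sign, if there is one. Suppose that $j$ is the last negative index left unpaired. Then every positive index before $j$ is paired with a negative index before $j$. The sum in (13) is thus minus the number of unpaired negative indices, and so this number is at most $k$.

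For each pair $l<j$, take the plane $\xi_j=\xi_l$, $\psi_j=-\psi_l$ in $\mathcal E_l\oplus\mathcal E_j$. It is isotropic, and on it
$$h=(\alpha_l-\alpha_j)(\xi_l^2+\psi_l^2)$$
is positive definite. For each unpaired $j$, take the line $\psi_j=0$ in $\mathcal E_j$, on which $h$ has the sign $\epsilon_j$. Together with the subspace of $\mathcal Y$ from Step 2, these span an isotropic subspace of dimension $s$ on which $h$ has at least $s-k$ positive eigenvalues.

*Step 5: passing to a graph.* Write this subspace, in the original coordinates, as the range of $[U_1^T,U_2^T]^T$. Isotropy means that $U_1^TU_2$ is symmetric. Hence
$$(U_1+iU_2)^*(U_1+iU_2)=U_1^TU_1+U_2^TU_2\succ0,$$
and the polynomial $t\mapsto\det(U_1+tU_2)$ is not identically zero. Replace $U_1$ by $U_1+tU_2$ for a small real $t$ that is not a root. This preserves isotropy and the lower bound on the number of positive eigenvalues. The matrix $Y=U_2(U_1+tU_2)^{-1}$ has the required properties. ∎

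*Proof of Theorem 3.* For $|z|=1$ we have $f_X(zv,v)=v^*\Phi(z)v$. Hence $n_\le(f_X)\ge r$ for every $X$.

For the converse, replace $f$ by $f-\varepsilon(\|a\|^2+\|b\|^2)$ with $\varepsilon>0$ small. This replaces $\Phi$ by $\Phi-2\varepsilon I$, and the conclusions for the new form imply those for the old one. By compactness, the bound $n_\le(\Phi(z))\le r$ persists. We may thus assume that $T=\Phi(-1)$ is nonsingular, and that it is still positive definite if it was so before. Let $\nu\le r$ be the number of its negative eigenvalues.

Substitute $a=\xi-\eta$ and $b=\xi+\eta$. Then
$$f=\xi^TC\xi+2\eta^TF\xi+\eta^TT\eta,\qquad f_X=f+4\eta^TX\xi,$$
with real matrices $C=C^T$ and $F$. Let $\Omega$ be the matrix of the form
$$h(\xi,\psi)=\xi^TC\xi-(F\xi+\psi)^TT^{-1}(F\xi+\psi).$$
Completing the square gives, for complex $\xi,\eta,\psi$,
$$f+2\operatorname{Re}(\eta^*\psi)=h(\xi,\psi)+w^*Tw,\qquad w=\eta+T^{-1}(F\xi+\psi). \tag{14}$$

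First put $\eta=i\omega\xi$ in (14), with $\omega$ real. Then $a=zb$ for $z=(1-i\omega)/(1+i\omega)$, so $f=(1+\omega^2)\xi^*\Phi(z)\xi$. For $v=(\xi,\psi)$ we also have $2\operatorname{Re}(\eta^*\psi)=-v^*(i\omega J)v$. Therefore
$$v^*(\Omega+i\omega J)v=(1+\omega^2)\,\xi^*\Phi(z)\xi-w^*Tw .$$
The map $(\xi,\psi)\mapsto(\xi,w)$ is invertible, so Sylvester's law of inertia yields
$$n_+(\Omega+i\omega J)=n_+(\Phi(z))+\nu\ge s-(r-\nu).$$
By Lemma 6 there is a real symmetric $Y$ such that $h(\xi,Y\xi)$ is positive definite on a subspace $V$ of codimension at most $r-\nu$.

Next put $\psi=Y\xi$ in (14), with $\eta$ free, and set $X=Y/2$. This gives
$$f_X=h(\xi,Y\xi)+w^TTw .$$
The map $(\xi,\eta)\mapsto(\xi,w)$ is invertible, so $n_\le(f_X)\le(r-\nu)+\nu=r$.

If $\Phi(-1)$ is positive definite, the last identity shows that $f_X$ is positive definite on the set where $\xi=(a+b)/2$ lies in $V$. This set contains $V\times V$. If $\Phi(1)$ is positive definite, apply the same argument to the form $f(-a,b)$. ∎

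*Proof of Theorem 2(b).* We construct a trajectory that satisfies the constraints exactly and is concentrated near a bad frequency.

Choose $\zeta$ with $|\zeta|=1$ and $\mu_{r+1}(\zeta)>\tau$. The matrix $G-\tau A(\zeta)$ is positive definite on a subspace $U\subset\mathbb C^s$ of dimension $r+1$. By continuity, there are a proper arc $\Delta$ centred at $\zeta$ and constants $c_1,c_2>0$ such that, for all $u\in U$,
$$u^*(G-\tau A(z))u\ge\begin{cases}c_1\|u\|^2,& z\in\Delta,\\ -c_2\|u\|^2,&|z|=1.\end{cases} \tag{15}$$

Let $d(z)=\det(zA(z))$, a nonzero polynomial of degree at most $2s$. Define a polynomial matrix of degree at most $2s$ by
$$\Psi(z)=\begin{cases}d(z)I&\text{for the additive update},\\ \operatorname{adj}(zA(z))\,z\,(A(z)+G)&\text{for the LMP}.\end{cases}$$
In the second case $A\Psi=d\,(A+G)$.

Put $K(z)=\sum_jz^jK_j^T$ and $e=q+2s$. There is a nonzero $U$-valued polynomial $u$ of degree at most $re$ with $K(z)\Psi(z)u(z)=0$. Indeed, this is a system of $r(re+e+1)$ homogeneous linear equations in $(r+1)(re+1)$ unknowns, and there is one more unknown than there are equations.

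Let $\varphi(z)=(1+\bar\zeta z)/2$, let $g$ be a scalar polynomial of degree at most $m$, and let $n\ge1$. Define
$$x(z)=z\,\varphi(z)^n g(z)\,d(z)u(z),\qquad y(z)=z\,\varphi(z)^ng(z)\,\Psi(z)u(z).$$
Put $D=m+2s+re$. If $N\ge n+D+2$, these are trajectories that vanish at times $0$ and $N$. We choose $g\ne0$ so that the $m$ conditions $E^Ty=0$ hold. Then $\mathbf K^Ty=0$.

For the additive update we have $y=x$, so $x^*\widehat{\mathbf S}x=x^*\mathbf S_0x$. For the LMP, (1) gives $\mathbf S_0y=\mathbf Sx$, so (7) and (8) apply. In both cases the largest eigenvalue of the preconditioned matrix is at least $x^*\mathbf Sx/x^*\mathbf S_0x$. It remains to choose $n$, independently of the factor, so that $x^*(\mathbf G-\tau\mathbf S_0)x>0$.

Let $\Delta'$ be the arc centred at $\zeta$ with half the length of $\Delta$. There are numbers $\delta<\delta'$ with $|\varphi|\le\delta$ outside $\Delta$ and $|\varphi|\ge\delta'$ on $\Delta'$. By equivalence of norms in finite dimension, there is a $c_3>0$ such that every vector polynomial $w$ of degree at most $D$ satisfies
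$$\int_{\Delta'}\|w\|^2\,d\theta\ge c_3\int_{-\pi}^{\pi}\|w\|^2\,d\theta .$$
We apply this to the nonzero $U$-valued polynomial $w=g\,d\,u$. By (1) and (15),
$$x^*(\mathbf G-\tau\mathbf S_0)x\ge\big(c_1c_3\,\delta'^{\,2n}-c_2\,\delta^{2n}\big)\frac1{2\pi}\int_{-\pi}^{\pi}\|w\|^2\,d\theta .$$
None of the constants depends on $K_j$, $E$, $W$ or $N$. Fix $n$ so that the bracket is positive, and take $N_0=n+D+2$. ∎
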